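# Community Detection by Principal Component Clustering with Surplus Eigenvectors: Exact Error Exponents and a Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component clustering (PCC) weights the $M$ leading eigenvectors of the adjacency matrix by their eigenvalues, normalizes the rows and applies k-means. Qing and Wang (2020) stated a polynomial bound on its Hamming error under the degree-corrected stochastic blockmodel when $M$ equals the number $K$ of communities, and left the case $M>K$ open. We replace their bound by an exponential one and identify the exact error exponent of each node, with no lower bound on the smallest degree. For regular degree profiles, we prove that this exponent holds simultaneously for all $M$ in an explicit range. In particular, when all degrees exceed a power of $\log n$, PCC recovers every label for all $M$ up to order $(\tilde d^{\,2}d_{\min})^{1/3}$, where $\tilde d$ is the harmonic mean degree and $d_{\min}$ is the smallest degree. This order cannot be improved. When $M$ reaches the order of the largest degree, PCC can misclassify a positive fraction of the nodes.

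**Keywords:** principal component clustering; community detection; degree-corrected stochastic blockmodel; Hamming error; eigenvector delocalization

**MSC[2010]:** 62H30; 60B20

## 1 Introduction

The stochastic blockmodel (SBM) of Holland et al. (1983) and its degree-corrected version (DCSBM) of Karrer and Newman (2011) are the standard models for community detection. Under DCSBM, spectral methods remove the effect of the degrees by normalizing the rows of an eigenvector matrix (Qin and Rohe, 2013; Lei and Rinaldo, 2015) or by taking ratios of eigenvectors, as in SCORE (Jin, 2015). The PCC method of Qing and Wang (2020) multiplies each eigenvector by its eigenvalue before normalizing. Their main theorem gives a polynomial Hamming error bound for $K$ eigenvectors. They also observed on real networks that PCC is insensitive to the number $M$ of eigenvectors, and left both the theory for $M>K$ and the best choice of $M$ open.

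Stronger results are now known for $M=K$. Jin et al. (2022) proved exponential bounds for SCORE, and Agterberg et al. (2022) did so for row-normalized spectral clustering. These bounds have unspecified constants in the exponent. Liu et al. (2026) proved exact recovery with heterogeneous degrees and unbalanced communities. Zhang (2024) found the exact exponent of eigenvalue-weighted spectral clustering under SBM, without row normalization. The minimax exponent under DCSBM is due to Gao et al. (2018). Less is known for $M>K$, because the surplus eigenvectors have no eigengap. Fishkind et al. (2013) proved consistency under SBM given only an upper bound on the rank. Taing and Levin (2026) proved that surplus eigenvectors are delocalized when the noise has constant variance, and left heterogeneous binary networks as a conjecture.

In this paper, we analyze PCC for general $M$ by measuring how much the surplus eigenvectors add to each row. For a node of degree $d_i$, the first $K$ coordinates have squared length of order $d_i^2/n$. We show that the remaining coordinates have squared length of order $d_iM/n$. Row normalization therefore shrinks the informative coordinates by a factor that depends on the degree. This shrinkage determines how many eigenvectors PCC can use.

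There are three main contributions. The first is an exponential Hamming bound for $M=K$, together with matching upper and lower bounds on the exponent of each node (Theorem 3). The second, which is the main one, is that the same exponents hold simultaneously over a range of $M$ that can grow polynomially in $n$ (Theorem 5). The third is that the resulting thresholds for exact recovery and for consistency have the right order (Theorem 7). To our knowledge, no such exponent or threshold has been established for surplus eigenvectors under DCSBM.

The proofs use the leave-one-out method of Abbe et al. (2020) and the resolvent bootstrap of Erdős et al. (2013) and He et al. (2019). They also adapt the way Ajanki et al. (2019) derive boundedness of a self-consistent equation from regularity of the variance profile.

Section 2 sets up the model. Section 3 treats $M=K$, and Section 4 treats $M>K$. Section 5 is a discussion. All proofs are in the Appendix.

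## 2 Problem Formulation and Review of DCSBM

The network has $n$ nodes and $K\ge2$ communities $\mathcal C_1,\dots,\mathcal C_K$. Node $i$ has label $g_i$, and the smallest community has size $n_{\min}$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent, with
$$A_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij}),\qquad \Omega_{ij}=\theta_i\theta_jP_{g_ig_j}.$$
The number $K$ and the symmetric nonsingular matrix $P\in[0,1]^{K\times K}$ are fixed. The parameters $\theta_i\in(0,1]$ may depend on $n$. Put $W=A-\Omega$, and let $\theta^{(a)}$ be the vector equal to $\theta$ on $\mathcal C_a$ and to zero elsewhere. Define
$$d=\|\theta\|^2,\quad t_i=\frac{\theta_i}{\theta_{\max}},\quad d_i=t_id,\quad \theta_*=\frac{d}{\|\theta\|_1},\quad \rho^2=\frac{\theta_{\max}\|\theta\|_1\log n}{d^2}.$$
We have $\theta_*\le\theta_{\max}$ and $\rho^2\ge(\log n)/d$. We call $d_i$ the degree of node $i$. Under (B4) below, it has the order of the expected degree.

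Estimated labels $\hat g$ are always permuted so as to minimize the number of errors. The Hamming error rate is
$$\mathrm{Hamm}_n=\frac1n\sum_i\mathbb P(\hat g_i\ne g_i).$$

We write $B_i$ for the $i$-th row of a matrix $B$, $\|B\|$ for its spectral norm, $\|B\|_{2,\infty}$ for its largest row norm and $\|B\|_{\max}$ for its largest absolute entry. Eigenvalues are ordered by decreasing magnitude. The number $D>0$ is arbitrary and fixed, and "with high probability" (w.h.p.) means with probability at least $1-n^{-D}$. Constants $c,C>0$ may depend on $K$, $P$, $D$ and the constants in the assumptions. All statements are for sufficiently large $n$.

## 3 Principal Component Clustering with $K$ Eigenvectors

### 3.1 The algorithm

**Algorithm 1 ($\mathrm{PCC}_M$).** The input is $A$, $K$ and an integer $M$ with $K\le M\le n$.

1. Compute $\hat X=V_ME_M$, where $E_M=\mathrm{diag}(\lambda_1,\dots,\lambda_M)$ contains the leading eigenvalues of $A$ and $V_M=[v_1,\dots,v_M]$ contains orthonormal eigenvectors.
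2. Scale each row of $\hat X$ to unit length. Replace a zero row by any unit vector.
3. Apply k-means with $K$ clusters to these rows to obtain $\hat g$.

The case $M=K$ is PCC, and the general case is called $\mathrm{PCC}^*$ by Qing and Wang (2020). In Step 3 we allow any partition into $K$ nonempty clusters with two properties. Its cost is at most a fixed constant times the optimum, and every point is at least as close to the mean of its own cluster as to any other cluster mean. A global minimizer has both properties.

### 3.2 Population analysis

Let $U$ be the $n\times K$ matrix with columns $\theta^{(a)}/\|\theta^{(a)}\|$, and let $\bar D=\mathrm{diag}(\|\theta^{(a)}\|/\|\theta\|)$. With $\mathbf e_a$ the $a$-th coordinate vector, define
$$p_a=\|\bar DP\mathbf e_a\|,\qquad \mu_a=\frac{\bar DP\mathbf e_a}{p_a},\qquad \Delta^{ab}_k=\frac{P_{ak}}{p_a}-\frac{P_{bk}}{p_b}.$$

**Lemma 1.** *Suppose the diagonal entries of $\bar D$ are bounded below by a positive constant. Then the $K$ nonzero eigenvalues of $\Omega$ have magnitude of order $d$, and $c\le p_a\le1$. The $i$-th row of $\Omega U$ is $\bar y_i=\theta_i\sqrt d\,p_{g_i}\mu_{g_i}$. For $a\ne b$,*
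$$\|\mu_a-\mu_b\|\ge c,\qquad \sum_j\theta_j^2P_{ag_j}\Delta^{ab}_{g_j}\ge cd,\qquad \min_k\Delta_k^{ab}\le-c .$$

The population rows thus normalize to the $K$ points $\mu_a$. An oracle that knows $U$ would assign $y_i=A_iU$ to the $\mu_a$ with the closest direction. Since
$$\sqrt d\,\langle y_i,\mu_a-\mu_b\rangle=\sum_jA_{ij}\theta_j\Delta^{ab}_{g_j},\tag{3.1}$$
the natural error exponent for a node $i\in\mathcal C_a$ is
$$J_i=\theta_i\min_{b\ne a}\sup_{u\ge0}\psi_{ab}(u),\qquad \psi_{ab}(u)=\sum_j\theta_jP_{ag_j}\Big(1-\exp\big(-u\,t_j\Delta^{ab}_{g_j}\big)\Big).$$

### 3.3 Bound of the Hamming error rate

We use the following assumptions, in which $h_0$ and $c_0$ are positive constants.

**(B1)** $\rho\to0$.

**(B2)** $\|\theta^{(a)}\|\le h_0\|\theta^{(b)}\|$ for all $a,b$.

**(B3)** $\zeta:=n\rho^2+\sum_i(1+d_i)^{-1}=o(n_{\min})$.

**(B4)** $\min_{a,b}P_{ab}\ge c_0$ and $\theta_{\max}\|\theta\|_1\le d/c_0$.

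Assumptions (B1) and (B2) are (A1) and (A3) of Qing and Wang (2020). We do not need their eigenvalue spacing condition (A2), or their condition (A4), which forces $d_i\ge\log n$ for every node. Their hypotheses imply (B3) whenever $n_{\min}\gg n/\log n$. Assumption (B4) is needed only for the exact constant in the exponent.

The first theorem is a row-wise eigenvector bound of the kind proved by Abbe et al. (2020), Jin et al. (2022) and Liu et al. (2026). We prove the weighted form that we need.

**Theorem 2.** *Under (B1) and (B2), w.h.p. there is an orthogonal matrix $O$ such that*
$$\|(V_KO-U)_j\|\le C\rho\,\frac{\theta_j+\theta_*}{\sqrt d}\qquad\text{for all }j.$$

**Theorem 3.** *Let $M=K$ and assume (B1)–(B3).*

*(a) We have $\mathrm{Hamm}_n\le\frac Kn\sum_ie^{-cd_i}+n^{-D}$.*

*(b) Assume also (B4). Then $J_i\asymp d_i$. For every $\varepsilon\in(0,1)$ there is a constant $J_0$ such that every node with $J_i\ge J_0$ satisfies*
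$$e^{-(1+\varepsilon)J_i}-n^{-D}\le\mathbb P(\hat g_i\ne g_i)\le e^{-(1-\varepsilon)J_i}+n^{-D}.$$
*Consequently,*
$$\frac1n\sum_{i:J_i\ge J_0}e^{-(1+\varepsilon)J_i}-n^{-D}\le\mathrm{Hamm}_n\le\frac{e^{J_0}}n\sum_ie^{-(1-\varepsilon)J_i}+n^{-D}.\tag{3.2}$$

The bound stated by Qing and Wang (2020) has order $\rho^2$. When the $\theta_i$ are comparable, this is $(\log n)/d$, whereas Theorem 3 gives $n^{-D}$ for every $D$.

The lower bound shows that their statement also needs a term for low-degree nodes. Take $K=2$, $P_{11}=P_{22}=1$ and $P_{12}=q\in(0,1)$. Give each community $n/4$ nodes with $\theta_i=1/2$ and $n/4$ nodes with $\theta_i=5(\log n)/n$. All their hypotheses hold, and $\rho^2\asymp(\log n)/n$. However, $\sup_u\psi_{ab}(u)=(1+o(1))(1-\sqrt q)^2n/8$, so (3.2) gives the larger rate
$$\mathrm{Hamm}_n=n^{-\frac58(1-\sqrt q)^2+o(1)}.$$

## 4 Principal Component Clustering with More Than $K$ Eigenvectors

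### 4.1 Spectral analysis of the surplus eigenvectors

Put $L=(\log n)^{16}$. We now make the following assumption.

**(B5)** $\min_{a,b}P_{ab}\ge c_0$, $\theta_{\max}\le1-c_0$ and $d\ge L$. Moreover, there is a sequence $r_n\to0$ such that, whenever $t_i\ge r_n$ and $r_n\le r\le1$,
$$\#\{j\in\mathcal C_{g_i}:|t_j-t_i|\le r\}\ge c_0rn .$$

The last condition says that no degree of the top order is isolated. It holds when each community has finitely many values of $t_i$, each shared by a positive fraction of the nodes. It also holds when the $t_i$ of each community are spread evenly over an interval. Arbitrarily small degrees are allowed.

Taking $t_i=1$ and $r=1/2$ shows that $N_0:=\sum_jt_j^2\in[c_0n/8,n]$. Hence $\theta_{\max}^2=d/N_0\asymp d/n$ and $\rho^2\asymp(\log n)/d$. In particular, (B5) implies (B1) and, with a smaller constant, (B4).

The surplus coordinates of row $i$ have squared length
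$$\nu_i(M)=\sum_{K<k\le M}\lambda_k^2v_k(i)^2 .$$

**Theorem 4.** *Under (B2) and (B5), w.h.p. the following hold for all $i$ and all $K<M\le n$:*
$$\nu_i(M)\le C\,\frac{(d_i+L)(M+L)}n,$$
$$\nu_i(M)\ge c\,\frac{d_iM}n\qquad\text{if } d_i\ge L\text{ and }M\ge L(\log n)^2 .$$
*The constants $c$ and $C$ do not depend on $h_0$.*

For large $M$ and $d_i$ there is no logarithmic loss. This is what allows the thresholds below to be located up to constants.

### 4.2 Bound of the Hamming error rate

Define
$$\beta_M=\frac1n\sum_j\frac{M+L}{M+L+d_j},\qquad \Lambda_i(M)=\beta_M^2\,\frac{(M+L)(d_i+L)}{d_i^2}.$$
For $\delta>0$, let $\mathcal A_i$ be the set of $M\in\{K,\dots,n\}$ with $\beta_M\le\delta$ and $\Lambda_i(M)\le\delta$. Write $\hat g^{M}$ for the output of $\mathrm{PCC}_M$. The main theorem is the following.

**Theorem 5.** *Assume (B2) and (B5).*

*(a) W.h.p., for every $M\in\{K,\dots,n\}$, $\mathrm{PCC}_M$ misclassifies at most $C\beta_Mn$ nodes.*

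*(b) For every $\varepsilon\in(0,1)$ there are constants $\delta,J_0>0$ such that every node with $J_i\ge J_0$ and $\mathcal A_i\neq\emptyset$ satisfies*
$$\mathbb P\big(\hat g_i^M\ne g_i\text{ for some }M\in\mathcal A_i\big)\le e^{-(1-\varepsilon)J_i}+n^{-D},$$
$$\mathbb P\big(\hat g_i^M\ne g_i\text{ for every }M\in\mathcal A_i\big)\ge e^{-(1+\varepsilon)J_i}-n^{-D}.$$

Within $\mathcal A_i$, no choice of $M$ changes the exponent, even if $M$ is chosen from the data. This covers the rule PCC+ of Qing and Wang (2020), which chooses between $K$ and $K+1$, whenever $K+1\in\mathcal A_i$.

**Corollary 6.** *Assume (B2) and (B5).*

*(a) If $\beta_{M_n}^2(M_n+L)L\to0$, then (3.2) holds for every choice of $M\in\{K,\dots,M_n\}$, including a data-driven one.*

*(b) Let $d_{\min}=\min_id_i\ge L$ and $\tilde d=n/\sum_id_i^{-1}$. W.h.p., $\mathrm{PCC}_M$ recovers all labels simultaneously for all $M\ge K$ such that*
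$$M+L\le c\,(\tilde d^{\,2}d_{\min})^{1/3}.$$

For example, let $t_i=i/n$, let the labels alternate, and let $d\ge L^3$. Then $\beta_M\le C(M+L)(\log n)/d$. Part (a) gives $\mathrm{Hamm}_n\asymp1/d$ for every $M$ from $K$ to $d^{2/3}/(\log n)^7$.

### 4.3 Sharpness of the thresholds

The cube root arises as follows. When most degrees have order $d$, normalization shortens the cluster means by amounts of order $M/d$, which can differ between communities. It also shrinks the informative part of a row with $d_i\ll M$ to length about $\sqrt{d_i/M}$. The first effect outweighs the second when $M^3\gg d^2d_i$. The next theorem makes this rigorous.

**Theorem 7.** *Let $K=2$ and let $P$ have positive entries. Suppose that $4$ divides $n$, $|\mathcal C_1|=|\mathcal C_2|=n/2$, $\theta_{\max}\le1/2$ and $d\ge L^2$. There are constants $\tau,\alpha\in(0,1)$ and $c,C>0$ such that the following hold with probability tending to one.*

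*(a) Let $t_i=\tau$ on $\mathcal C_1$. Let $t_i=1$ on $\mathcal C_2$, except at one node whose degree $d_{\min}$ satisfies $L\le d_{\min}=o(d)$. Then $\mathrm{PCC}_M$ recovers all labels for every $M\le c(d^2d_{\min})^{1/3}$. It fails to do so for every $M$ with $C(d^2d_{\min})^{1/3}\le M\le\tau d$.*

*(b) Let $t_i=\tau$ on $\mathcal C_1$ and on half of $\mathcal C_2$, and let $t_i=1$ on the other half. Then $\mathrm{PCC}_M$ recovers all labels for every $M\le cd$. It misclassifies at least $\alpha n$ nodes for every $M$ with $d\le M\le n$.*

## 5 Discussion

We have determined the error exponent of PCC and shown that it survives many surplus eigenvectors. The insensitivity to $M$ has a limit, set by the degrees: order $(\tilde d^{\,2}d_{\min})^{1/3}$ for exact recovery, and order $d$ for consistency when degrees are comparable. Theorem 7 shows that these limits cannot be raised in general. It does not claim that every model fails there.

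As in Qing and Wang (2020), $K$ and $P$ are fixed and $d\gg\log n$. For $M=K$, several works cited in Section 1 cover weaker signals or sparser networks, and our results do not subsume them in those regimes. The power of $\log n$ in $L$ has not been optimized. Weak signals, isolated hubs with $M>K$, and the normalized variant NPCC are not treated here.

## Appendix: Proofs

### A.1 Tools

We use four standard results. The first two hold with probability $1-n^{-D'}$ for any fixed $D'$, so they can be applied polynomially many times.

**(T1)** (Freedman, 1975.) A martingale with increments bounded by $b$ and predictable variance at most $v$ has absolute value at most $C(\sqrt{v\log n}+b\log n)$ w.h.p. For independent summands this is Bernstein's inequality.

**(T2)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Consider a symmetric matrix of size at most $2n$ whose entries are centered, bounded by $b$ and independent up to symmetry. If the variances in each row sum to at most $v$, its norm is at most $C(\sqrt v+b\sqrt{\log n})$ w.h.p.

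**(T3)** (Davis and Kahan, 1970.) Let $A_1,A_2$ be symmetric, with $K$ eigenvalues of magnitude at least $cd$ and all others $o(d)$. Let $V_1,V_2$ contain their $K$ leading eigenvectors. Then $\|V_1V_1'-V_2V_2'\|\le C\|(A_1-A_2)V_2\|/d$.

**(T4)** (Finner, 1992.) If $f_i\ge0$ is a function of the $i$-th row of $A$, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$.

### A.2 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* We have $\Omega=d\,U\bar DP\bar DU'$ and $U'U=I_K$, and the singular values of $\bar DP$ are of order one. This gives the claims about the eigenvalues, $p_a$ and $\bar y_i$. It also gives the separation, because $\mu_a-\mu_b=\bar DP(\mathbf e_a/p_a-\mathbf e_b/p_b)$.

The displayed sum equals $dp_a\langle\mu_a,\mu_a-\mu_b\rangle=dp_a\|\mu_a-\mu_b\|^2/2$. Finally, $\mu_b$ is a nonnegative unit vector and $\langle\mu_b,\mu_a-\mu_b\rangle\le-c$. Hence some coordinate $\bar D_{kk}\Delta_k^{ab}$ of $\mu_a-\mu_b$ is at most $-c$. ∎

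*Proof of Theorem 2.* Write $V=V_K$ and $R=A-\mathbb EA$. By (T2), $\|R\|+\|W\|\le C\rho d$ w.h.p. By (T3), the singular values of $V'U$ lie in $[1-C\rho^2,1]$. Put $Y=VV'U$. Then $\|xV\|\le2\|xY\|$ for every row vector $x$.

We have $Y=(\Omega+W)VE_K^{-1}V'U$ and $\Omega V=UU'(VE_K-WV)$. Therefore
$$\|Y_i-U_i\|\le C\rho\|U_i\|+C\|W_iY\|/d.\tag{A.1}$$

Let $A^{[i]}$ be $A$ with its $i$-th row and column replaced by their expectations. It is independent of $R_i$, and $\|A^{[i]}-\Omega\|\le C\rho d$. Define $V^{[i]}$ and $Y^{[i]}$ from $A^{[i]}$ in the same way. Put
$$\delta_i=\|VV'-V^{[i]}V^{[i]\prime}\|,\qquad y_*=\|Y\|_{2,\infty},\qquad b_i=\sqrt{\theta_i\theta_{\max}\log n}.$$
By (T1) and (T3), respectively,
$$\|R_iY^{[i]}\|\le Cb_i+C(y_*+\delta_i)\log n,\qquad \delta_i\le\frac Cd\|R_iY^{[i]}\|+C\rho(\|Y_i\|+\delta_i).$$
Since $\log n\le\rho^2d$, we obtain $\delta_i\le C(b_i+y_*\log n)/d+C\rho\|Y_i\|$. It follows that
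$$\|W_iY\|\le\|R_iY^{[i]}\|+C\rho d\,\delta_i+\|Y_i\|\le C\big(b_i+y_*\log n+\rho^2d\|Y_i\|\big).$$
Substituting in (A.1) and absorbing the last term gives
$$\|Y_i-U_i\|\le C\rho\|U_i\|+C(b_i+y_*\log n)/d .$$

Now $\|U_i\|\le C\theta_i/\sqrt d$, so maximizing over $i$ gives $y_*\le C\theta_{\max}/\sqrt d$. Using $\theta_{\max}(\log n)/d=\rho^2\theta_*$, we get
$$\|Y_i-U_i\|\le C\big(\rho\theta_i+\rho\sqrt{\theta_i\theta_*}+\rho^2\theta_*\big)/\sqrt d .$$
Let $O$ be the orthogonal polar factor of $V'U$. Then $\|V_iO-Y_i\|\le C\rho^2\|Y_i\|$, and the theorem follows. ∎

### A.3 Proof of Theorem 4

In this subsection $c$ and $C$ do not depend on $h_0$, while $C'$ and the $o(\cdot)$ terms may. Put
$$H=A/\sqrt d,\quad \tilde\lambda_k=\lambda_k/\sqrt d,\quad \eta=(\log n)^6/n,\quad t_i^+=t_i+L/d,\quad \sigma_{ij}=\Omega_{ij}(1-\Omega_{ij})/d .$$
By (B5), $\sigma_{ij}\asymp t_it_j/n$. Also, $|\sigma_{il}-\sigma_{jl}|\le C|t_i-t_j|t_l/n$ when $g_i=g_j$.

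By (T1) and (T2), w.h.p. $\|W\|\le e_1\sqrt d$ for a constant $e_1$, and $(H^2)_{ii}\le Ct_i^+$ for all $i$. We also have $\|W\|_F^2\ge c_0^2\sum_{i,j}A_{ij}\ge cnd$. Hence at least $cn$ singular values of $W$ exceed $c\sqrt d$. As $\Omega$ has rank $K$, Weyl's inequalities give constants $e_0,c_1>0$ such that
$$|\tilde\lambda_K|\to\infty,\qquad|\tilde\lambda_k|\le e_1\ \ (k>K),\qquad|\tilde\lambda_k|\ge e_0\ \ (k\le c_1n).\tag{A.2}$$

A superscript $(i)$ means that row and column $i$ are deleted. Let $h$ be the $i$-th column of $H$ without its $i$-th entry. Write $h=\xi+\omega$, where $\omega=\mathbb Eh$. Let $\tilde\theta$ be $\theta^{(g_i)}$ without its $i$-th entry, and put $q=\theta_i\tilde\theta/\|\tilde\theta\|^2$. Then
$$\omega=\Omega^{(i)}q/\sqrt d=H^{(i)}q-W^{(i)}q/\sqrt d,\qquad\|q\|\le C't_i/\sqrt n .\tag{A.3}$$

**Lemma 8.** *Let $B$ be a complex symmetric matrix determined by $A^{(i)}$, and put $b=\big(\|B\|_{2,\infty}\sqrt{t_i^+/n}+\|B\|_{\max}/\sqrt d\big)\log n$. W.h.p.,*
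$$\|B\xi\|_\infty\le Cb,\qquad\Big|\xi'B\xi-\sum_{j\ne i}\sigma_{ij}B_{jj}\Big|\le Cb\sqrt{t_i^+\log n}.$$

*Proof.* Condition on $A^{(i)}$. We have $|\xi_j|\le d^{-1/2}$, $\mathbb E\xi_j^2=\sigma_{ij}\le Ct_i/n$ and $t_i^+\ge(\log n)/d$. By (T1), all entries of $B\xi$ and all sums $a_k=\sum_{j<k}B_{jk}\xi_j$ are at most $Cb$ in modulus w.h.p.

The off-diagonal part of the quadratic form is $2\sum_ka_k\xi_k$. Replace $a_k$ by zero whenever $|a_k|>Cb$. The result is a martingale with predictable variance at most $Ct_i^+b^2$ and increments at most $Cb/\sqrt d$, so (T1) gives the stated bound. The diagonal part $\sum_j(\xi_j^2-\sigma_{ij})B_{jj}$ is at most $C\|B\|_{\max}\sqrt{t_i^+(\log n)/d}$, again by (T1). ∎

Let $G=(H-z)^{-1}$ and $G^{(i)}=(H^{(i)}-z)^{-1}$, where $z=x+\mathrm iy$. Put $F_i=h'G^{(i)}h$. We use the standard identities
$$G_{ii}=-\frac1{z+F_i},\quad G_{ik}=-G_{ii}(G^{(i)}h)_k,\quad G_{jk}=G_{jk}^{(i)}+\frac{G_{ji}G_{ik}}{G_{ii}},\quad\|G\mathbf e_j\|^2=\frac{\operatorname{Im}G_{jj}}y,\tag{A.4}$$
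where $j,k\ne i$ in the middle two.

**Lemma 9.** *W.h.p., for all $i$ and all $z$ with $e_0/4\le|x|\le4e_1$ and $\eta\le y\le1$,*
$$|G_{ii}|\ge c,\qquad\Gamma(z):=\max\big\{\|G\|_{\max},\ \max_j\|G^{(j)}\|_{\max}\big\}\le C .$$

*Proof.* **Step 1: large deviations.** By (A.3), $\omega=(H^{(i)}-z)q+f$ with $\|f\|\le C'/\sqrt n$. Thus $G^{(i)}\omega=q+G^{(i)}f$ and $\omega'G^{(i)}\omega=\omega'q+q'f+f'G^{(i)}f$. Using $\|\omega\|\le C$ and the last identity in (A.4) for $G^{(i)}$, we get
$$\|G^{(i)}\omega\|\le\frac{C'}{\sqrt n\,\eta},\qquad\|G^{(i)}\omega\|_\infty+|\omega'G^{(i)}\omega|\le\frac{C'(1+\Gamma)}{\sqrt{n\eta}} .$$
Apply (T1) to $\xi'G^{(i)}\omega$. Apply Lemma 8 to $B=G^{(i)}$, for which $\|B\|_{2,\infty}^2\le\Gamma/\eta$. This gives
$$\|G^{(i)}h\|_\infty+\Big|F_i-\sum_{j\ne i}\sigma_{ij}G_{jj}^{(i)}\Big|\le C'(1+\Gamma)(\log n)^{-3/2}.\tag{A.5}$$
All these quantities are $n^C$-Lipschitz in $z$. By a net argument, (A.5) holds w.h.p. for all $i$ and $z$ at once. The rest of the proof is deterministic.

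**Step 2: bootstrap.** Fix $x$ and a constant $\Gamma_0\ge1$. Suppose that $\Gamma\le2\Gamma_0$ on the segment from $z$ to $x+\mathrm i$. We show that $\Gamma(z)\le C$ and $|G_{ii}(z)|\ge c$, with constants independent of $\Gamma_0$. Since $\Gamma(x+\mathrm i)\le1$, the lemma then follows by taking $\Gamma_0\ge C$ and using continuity in $y$.

Put $\epsilon_n=(\log n)^{-3/2}$. On the segment, (A.4) and (A.5) show that the off-diagonal entries of $G$ are $O(\epsilon_n)$ and that $G_{jk}-G_{jk}^{(i)}=O(\epsilon_n^2)$. They also give
$$-1/G_{ii}=z+u_i+O(\epsilon_n),\qquad u_i=\sum_j\sigma_{ij}G_{jj}.\tag{A.6}$$
The implied constants here may depend on $\Gamma_0$ and $h_0$. It remains to prove $|G_{ii}(z)|\asymp1$. Put $\bar u=n^{-1}\sum_jt_j\operatorname{Im}G_{jj}$ and $\kappa=(\log n)^{-5/4}$.

**Step 3: points of the segment with $y+\bar u\ge\kappa$.** Taking imaginary parts in (A.6) gives
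$$\operatorname{Im}G_{jj}\ge|G_{jj}|^2\big(y+ct_j\bar u-O(\epsilon_n)\big).$$
Multiply by $t_j/n$, sum over $j$, and divide by $y+\bar u$. Since $\epsilon_n=o(\kappa)$, we obtain
$$\frac1n\sum_jt_j^2|G_{jj}|^2\le C.\tag{A.7}$$
By Cauchy–Schwarz, there is a constant $C_1$ such that $|u_i|\le C_1t_i$, and $|u_i-u_j|\le C_1|t_i-t_j|$ when $g_i=g_j$. In particular, $|1/G_{ii}|\le C$.

Put $t_*=e_0/(8C_1)$. If $t_i\le t_*$, then (A.6) gives $|1/G_{ii}|\ge e_0/8-o(1)$. If $t_i>t_*$, fix $r\le t_*/2$. By (B5) and (A.6), at least $c_0rn$ nodes $j$ satisfy $t_j\ge t_*/2$ and $|1/G_{jj}|\le|1/G_{ii}|+C_1r+o(1)$. Then (A.7) yields
$$|1/G_{ii}|\ge c\sqrt r-C_1r-o(1).$$
For a small fixed $r$, the right side is bounded below by a positive constant.

**Step 4: the case $y+\bar u<\kappa$ at $z$.** Move upward from $z$ to the first point $z_1$ at which $y+\bar u=\kappa$. Then $|z_1-z|\le\kappa$. Between these points,
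$$|\partial_yu_i|\le\sum_j\sigma_{ij}\operatorname{Im}G_{jj}/y\le C\kappa/y .$$
By (A.6), $1/G_{ii}(z)-1/G_{ii}(z_1)=O(\kappa\log n)=o(1)$. Step 3 at $z_1$ completes the proof. ∎

*Proof of Theorem 4.* Call the points of $\eta\mathbb Z\cap[e_0/2,2e_1]$ grid points. For grid points $e<e'$, let $I=\{x:e\le|x|\le e'\}$ and define
$$\varphi_I(\lambda)=\frac1\pi\int_I\frac{\eta\,dx}{(\lambda-x)^2+\eta^2},\qquad\Phi=\varphi_I(H),\qquad B=\varphi_I(H^{(i)}),\qquad N=\operatorname{tr}\Phi+L .$$
We have $0\le\varphi_I\le1$, and $\varphi_I\ge1/4$ on $I$. Also, $\varphi_I(\lambda)\le C\eta/\mathrm{dist}(\lambda,I)$ and $\lambda^2\varphi_I(\lambda)\le C$. There are only polynomially many sets $I$, so the estimates below hold w.h.p. for all $I$ and $i$.

**Step 1: reduction to a quadratic form.** Since $H_{ii}=0$, we have $(H^2G)_{ii}=z+z^2G_{ii}=zF_i/(z+F_i)$. At $y=\eta$ this gives
$$\operatorname{Im}(H^2G)_{ii}=|G_{ii}|^2\big(|z|^2\operatorname{Im}F_i+\eta|F_i|^2\big).$$
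Moreover, $\eta|F_i|^2\le\eta\|h\|^2\|G^{(i)}h\|^2=\|h\|^2\operatorname{Im}F_i\le C\operatorname{Im}F_i$. Lemma 9 and integration over $x\in I$ now give
$$(H^2\Phi)_{ii}\asymp h'Bh.\tag{A.8}$$

**Step 2: comparison of $B$ with $\Phi$.** Pad $G^{(i)}$ and $B$ with a zero row and column. By (A.4), $G-G^{(i)}=G\mathbf e_i\mathbf e_i'G/G_{ii}$, which has trace norm at most $1/y$. For each of the two intervals of $I$, replace the integral along $y=\eta$ by the integral along the other three sides of the rectangle reaching $y=1$. This shows that $\Phi-B$ has trace norm at most $C\log n$. With $\bar w=n^{-1}\sum_jt_j\Phi_{jj}$, we conclude that
$$\sum_{j\ne i}\sigma_{ij}B_{jj}=\sum_j\sigma_{ij}\Phi_{jj}+O\Big(\frac{t_i\log n}n\Big),\qquad\sum_j\sigma_{ij}\Phi_{jj}\asymp t_i\bar w .$$

**Step 3: concentration.** Let $(\lambda,v)$ be an eigenpair of $H^{(i)}$. If $e_0/4\le|\lambda|\le4e_1$, then $v(j)^2\le\eta\operatorname{Im}G^{(i)}_{jj}(\lambda+\mathrm i\eta)\le C\eta$. Otherwise $\varphi_I(\lambda)\le C\eta$. Since $0\preceq B\preceq I_{n-1}$, it follows that
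$$\|B\|_{2,\infty}^2\le\|B\|_{\max}\le C\eta(\operatorname{tr}B+1)\le C\eta N .$$
The deviation of $\xi'B\xi$ in Lemma 8 is therefore at most
$$C\,\frac{t_i^+N}n(\log n)^{3/2}\Big(\sqrt{\frac{n\eta}N}+\frac{n\eta}{\sqrt{t_i^+d}}\Big)=o\Big(\frac{t_i^+N}n\Big),$$
because $N\ge L$ and $t_i^+d\ge L$. By (A.3) and the bound $\lambda^2\varphi_I(\lambda)\le C$, we also have $\omega'B\omega\le C't_i^2/n$. Combining these estimates with (A.8) and Step 2 gives
$$ct_i\bar w-o(t_i^+N/n)\le(H^2\Phi)_{ii}\le Ct_i\bar w+o(t_i^+N/n).$$

Clearly $n\bar w\le\operatorname{tr}\Phi$. For the reverse inequality, sum the upper bound over $i$ and use $\operatorname{tr}(H^2\Phi)\ge(e_0/4)^2(\operatorname{tr}\Phi-Cn\eta)$. This gives $n\bar w\ge c\operatorname{tr}\Phi-o(N)$. Hence
$$\frac{ct_i\operatorname{tr}\Phi}n-o\Big(\frac{t_i^+N}n\Big)\le(H^2\Phi)_{ii}\le\frac{Ct_i^+N}n.\tag{A.9}$$

**Step 4: removing the smoothing.** Call $I$ a window if $e'=e+\eta$. For a window, Lemma 9 gives $\operatorname{tr}\Phi\le Cn\eta$. Each window therefore contains at most $Cn\eta$ eigenvalues of $H$, and by (A.9),
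$$\sum_{k:\tilde\lambda_k\in I}\tilde\lambda_k^2v_k(i)^2\le Ct_i^+L/n.\tag{A.10}$$

From now on, let $e'$ be the last grid point and let $e_0-\eta\le e\le e_1+\eta$. Put $k(e)=\#\{k>K:|\tilde\lambda_k|\ge e\}$. On the $l$-th window below $e$ we have $\varphi_I\le C/l$. Below the first grid point, and at the $K$ leading eigenvalues, we have $\varphi_I\le C\eta$. Consequently,
$$k(e)/4\le\operatorname{tr}\Phi\le k(e)+Cn\eta\log n.\tag{A.11}$$

Let $K<M\le c_1n$. For the upper bound, take $e$ to be the largest grid point not exceeding $|\tilde\lambda_M|$. Then $k(e)\le M+Cn\eta$, and (A.9) and (A.11) give
$$\nu_i(M)/d\le4(H^2\Phi)_{ii}\le Ct_i^+(M+L)/n .$$

For the lower bound, take $e$ to be the smallest grid point exceeding $|\tilde\lambda_M|$. Then $k(e)\ge M-K-Cn\eta$. If $d_i\ge L$ and $M\ge L(\log n)^2$, then (A.9) and (A.11) give $(H^2\Phi)_{ii}\ge ct_iM/n$. On the other hand, summing (A.10) over the windows below $e$ with weights $C/l$ gives
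$$(H^2\Phi)_{ii}\le\frac{\nu_i(M)}d+\frac{Ct_iL\log n}n+C\eta(H^2)_{ii}=\frac{\nu_i(M)}d+o\Big(\frac{t_iM}n\Big).$$

This proves both bounds for $M\le c_1n$. For larger $M$, use $\nu_i(\lfloor c_1n\rfloor)\le\nu_i(M)\le(A^2)_{ii}\le C(d_i+L)$. ∎

### A.4 Proofs of Theorems 3 and 5 and Corollary 6

Rotate the first $K$ columns of $\hat X=AV_M$ by $O$, which does not affect k-means. Write the $i$-th row as $x_i=(s_i,w_i)$, where $s_i=A_iV_KO$ and $\|w_i\|^2=\nu_i(M)$. Let $x_i^*$ be its normalization. We pad $\mu_a$ and $\bar y_i$ with zeros when needed. For $i\in\mathcal C_a$, define
$$T_i=\sum_jA_{ij}(\theta_j+\theta_*),\qquad S_i=T_i+\theta_id,\qquad Q_i=\min_{b\ne a}\sum_jA_{ij}\theta_j\Delta_{g_j}^{ab}.$$
These quantities do not depend on $M$. By Theorem 2, w.h.p.
$$\|s_i-y_i\|\le C\rho T_i/\sqrt d,\qquad\|s_i\|\le CT_i/\sqrt d.\tag{A.12}$$

**Lemma 10.** *For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p.,*
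$$Q_i>\varepsilon S_i\ \Rightarrow\ \hat g_i^M=g_i,\qquad Q_i<-\varepsilon S_i\ \Rightarrow\ \hat g_i^M\ne g_i .$$
*Under (B1)–(B3), this holds for $M=K$ and all $i$. Under (B2) and (B5), it holds for all $i$ with $d_i\ge1$ and all $M\in\mathcal A_i$.*

*Proof.* In the first setting, put $\chi=\zeta/n_{\min}$. In the second, put $\chi=\beta=\beta_M$ and $m=M+L$. In the second setting, $n_{\min}\ge cn$ by (B2), and $\zeta\le Cn\beta$.

**Step 1: the cost of the true partition.** Put
$$Z_i=\min\Big\{1,\frac{\|y_i-\bar y_i\|^2+\rho^2T_i^2/d}{\theta_i^2d}\Big\}.$$
Direct calculation gives $\mathbb E\|y_i-\bar y_i\|^2\le C\theta_i\theta_{\max}$, $\mathbb ET_i\le2\theta_id$ and $\operatorname{Var}T_i\le4\theta_i\theta_{\max}d$. Hence $\sum_i\mathbb EZ_i\le C\zeta$. By (T4), $\mathbb E\exp(\sum_iZ_i)\le e^{C\zeta}$. Since $\zeta\ge\log n$, we have $\sum_iZ_i\le C\zeta$ w.h.p.

In the second setting, $\theta_i^2d\asymp d_i^2/n$. Theorem 4 then gives $\min\{1,\nu_i(M)/(\theta_i^2d)\}\le Cm/(m+d_i)$. In both settings, therefore,
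$$\Sigma:=\sum_i\min\Big\{1,\frac{\|x_i-\bar y_i\|^2}{\|\bar y_i\|^2}\Big\}\le C\chi n_{\min},\qquad\sum_i\|x_i^*-\mu_{g_i}\|^2\le4\Sigma.\tag{A.13}$$

**Step 2: the cluster means.** Let $\hat c_1,\dots,\hat c_K$ be the cluster means. The k-means cost is at most $C\Sigma$, so $\sum_i\|\hat c_{\hat g_i}-\mu_{g_i}\|^2\le C\Sigma$. Each $\mu_a$ thus has a mean within distance $C\sqrt\chi$.

When $\chi$ is small, these means are distinct by Lemma 1, and we label them accordingly. Each misclassified node contributes at least $c$ to the last sum, so there are at most $C\chi n_{\min}$ such nodes. In particular, this labelling minimizes the number of errors, and every cluster has at least $n_{\min}/2$ points.

All points have unit length, so $1-\|\hat c_a\|^2$ is the average squared distance from cluster $a$ to its mean. Hence
$$\|\hat c_a-\mu_a\|\le C\sqrt\chi,\qquad0\le1-\|\hat c_a\|^2\le C\chi.\tag{A.14}$$

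**Step 3: the surplus coordinates of the means.** Write $\hat c_a=(\hat c_a^s,\hat c_a^w)$. In the second setting we claim that
$$\|\hat c_a^w\|\le C\big(\beta+\sqrt{\beta/m}\big).\tag{A.15}$$

Let $V^+=[v_{K+1},\dots,v_M]$, so that the $w_j$ are the rows of $AV^+$. Let $\Psi$ be diagonal, with $\Psi_{jj}=t_j^{-1/2}$ if $d_j\ge L$ and $\Psi_{jj}=0$ otherwise. The entries of $\Psi R$ are at most $\sqrt{d/L}$, and its row and column variance sums are at most $Cd$. Applying (T2) to the symmetric dilations of its two triangular parts gives $\|\Psi W\|\le C\sqrt d$ w.h.p. Also, $\|\Psi U\|\le C$ and $\|\Omega V^+\|\le\|AV^+\|+\|W\|\le2\|W\|$. Since $AV^+=UU'\Omega V^++WV^+$, we obtain $\|\Psi AV^+\|\le C\sqrt d$.

Let $\mathcal G$ be the set of nodes $j$ with $d_j\ge m$ and $\|x_j\|\ge\|\bar y_j\|/2$. By (A.13) and the definition of $\beta$, at most $Cn\beta$ nodes lie outside $\mathcal G$. They contribute at most $C\beta$ to $\|\hat c_a^w\|$. The nodes of $\mathcal G$ contribute at most
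$$\frac Cn\|\Psi AV^+\|\Big(\sum_{j\in\mathcal G}\frac{t_j}{\|x_j\|^2}\Big)^{1/2}\le C\Big(\frac1n\sum_{j:d_j\ge m}\frac1{d_j}\Big)^{1/2}\le C\sqrt{\beta/m}.$$
This proves (A.15).

**Step 4: the decision for one node.** For $i\in\mathcal C_a$ and $b\ne a$, put
$$f_b=\langle x_i,\hat c_a-\hat c_b\rangle-\tfrac12\|x_i\|\big(\|\hat c_a\|^2-\|\hat c_b\|^2\big).$$
If $f_b>0$, then $x_i^*$ is strictly closer to $\hat c_a$ than to $\hat c_b$. If $f_b<0$, it is strictly closer to $\hat c_b$. By (A.12), (A.14) and (A.15),
$$\sqrt d\,\big|f_b-\langle y_i,\mu_a-\mu_b\rangle\big|\le C(\rho+\sqrt\chi)T_i+C\sqrt d\,\|w_i\|\big(\beta+\sqrt{\beta/m}\big).$$

The last term is absent when $M=K$. Otherwise put $\vartheta=(d_i+L)/d_i^2$, which is at most $2m$ when $d_i\ge1$. Theorem 4 gives $\|w_i\|\le C\theta_i\sqrt{d\vartheta m}$. Since $\Lambda_i=\vartheta m\beta^2$ and $(\vartheta\beta)^2\le2\Lambda_i$, the last term is at most $C(\Lambda_i^{1/2}+\Lambda_i^{1/4})\theta_id$.

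The total error is thus at most $\varepsilon S_i$ when $\delta$ is small and $n$ is large. The lemma follows from (3.1). ∎

**Lemma 11.** *Assume (B1) and (B2), and let $\varepsilon>0$ be a sufficiently small constant.*

*(a) We have $\mathbb P(Q_i\le\varepsilon S_i)\le Ke^{-cd_i}$.*

*(b) Under (B4), $J_i\asymp d_i$ and $\mathbb P(Q_i\le\varepsilon S_i)\le Ce^{-J_i+C\varepsilon d_i}$. If also $d_i\ge C/\varepsilon$ and $J_i\le D\log n$, then*
$$\mathbb P(Q_i<-\varepsilon S_i)\ge\tfrac12e^{-J_i-C\sqrt\varepsilon\,d_i}.$$

*Proof.* (a) Fix $b\ne a=g_i$. By Lemma 1, the variable $\sum_jA_{ij}\theta_j\Delta_{g_j}^{ab}-\varepsilon S_i$ has mean at least $c\theta_id$. Its variance is at most $C\theta_i\theta_{\max}d$, and its random summands are at most $C\theta_{\max}$ in magnitude. Apply Bernstein's inequality and a union bound over $b$.

(b) Put $s=d/\theta_{\max}$, so that $\|\theta\|_1\asymp s$ and $\theta_is=d_i$. By Lemma 1, $\psi_{ab}'(0)\asymp s$. Choose $k$ with $\Delta_k^{ab}\le-c$. By Cauchy–Schwarz, for every $u\ge0$,
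$$-\psi_{ab}''(u)\ge c\sum_{j\in\mathcal C_k}\theta_jt_j^2\ge\frac{c\|\theta^{(k)}\|^4}{\theta_{\max}^2\|\theta\|_1}\ge cs .$$
Also, $-\psi_{ab}''(u)\le Cs$ for bounded $u$. The maximizer $u_b$ of $\psi_{ab}$ therefore has order one, and $\psi_{ab}(u_b)\asymp s$. This gives $J_i\asymp d_i$.

Put $X_b=\sum_jA_{ij}t_j\Delta_{g_j}^{ab}$ and $k_i=\sum_jA_{ij}$. Then $Q_i=\theta_{\max}\min_bX_b$ and $S_i\le\theta_{\max}(2k_i+d_i)$. Markov's inequality and $1+x\le e^x$ give
$$\mathbb P\big(X_b\le\varepsilon(2k_i+d_i)\big)\le\exp\Big(u_b\varepsilon d_i+\sum_{j\ne i}\Omega_{ij}\big(e^{-u_bt_j\Delta_{g_j}^{ab}+2u_b\varepsilon}-1\big)\Big)\le e^{-J_i+C\varepsilon d_i+1}.$$
A union bound over $b$ proves the upper bound.

For the lower bound, let $b$ attain the minimum in $J_i$, and put $u=u_b+\sqrt\varepsilon$. Let $\tilde{\mathbb P}$ have density $e^{-uX_b}/\mathbb Ee^{-uX_b}$ with respect to $\mathbb P$. Since $J_i\le D\log n$, we have $\max_j\Omega_{ij}\le d_i/d=o(1)$. Under $\tilde{\mathbb P}$, the $A_{ij}$ are therefore independent with means $(1+o(1))\Omega_{ij}\exp(-ut_j\Delta_{g_j}^{ab})$. It follows that
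$$\tilde{\mathbb E}X_b=\theta_i\psi_{ab}'(u)+o(d_i)\in[-C\sqrt\varepsilon\,d_i,-c\sqrt\varepsilon\,d_i],$$
while the variance of $X_b$ and the mean of $k_i$ are at most $Cd_i$. By the Chebyshev and Markov inequalities, the event
$$-C\sqrt\varepsilon\,d_i\le X_b<-\varepsilon(2k_i+d_i)$$
has $\tilde{\mathbb P}$-probability at least $1/2$. This event implies $Q_i<-\varepsilon S_i$. On it,
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\big(uX_b-\theta_i\psi_{ab}(u)+o(d_i)\big)\ge e^{-J_i-C\sqrt\varepsilon\,d_i},$$
which proves the lower bound. ∎

*Proofs of Theorems 3 and 5.* Theorem 3(a) follows from Lemmas 10 and 11(a). For Theorems 3(b) and 5(b), apply Lemmas 10 and 11(b) with a sufficiently small value of their $\varepsilon$, and then take $J_0$ large. When $J_i>D\log n$, the lower bounds are trivial. Summing over the nodes gives (3.2).

Theorem 5(a) was proved in Step 2 of Lemma 10 when $\beta_M$ is below a small constant, and it is trivial otherwise. ∎

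*Proof of Corollary 6.* The quantity $\beta_M$ increases with $M$. In (a), $\beta_{M_n}\to0$, and $\Lambda_i(M)\le2\beta_{M_n}^2(M_n+L)L\to0$ for $d_i\ge1$ and $M\le M_n$. Now apply Theorem 5(b).

In (b), $\beta_M\le(M+L)/\tilde d\le c$ and $\Lambda_i(M)\le2(M+L)^3/(\tilde d^{\,2}d_{\min})\le2c^3$. Every $J_i$ is at least of order $L$, so Theorem 5(b) and a union bound apply. ∎

### A.5 Proof of Theorem 7

For each fixed $\tau$, both models satisfy (B2), and they satisfy (B5) with $c_0=\min\{1/5,\min_{a,b}P_{ab}\}$. In both, $\tilde d\asymp d$ and $L=o((d^2d_{\min})^{1/3})$. The positive statements therefore follow from Corollary 6(b).

For the negative statements, take $D=1$ and write $C_\tau$ for constants that may depend on $\tau$. All degrees are at least $L$, so (T1) and (A.12) give, w.h.p. for all $j$,
$$\|s_j-\bar y_j\|\le C_\tau\sqrt{(\log n)/d_j}\;\|\bar y_j\|.$$
In particular, $\langle s_j/\|s_j\|,\mu_{g_j}\rangle\ge1-C_\tau(\log n)/d_j$. Also, $\|\bar y_j\|^2=p_{g_j}^2d_j^2/N_0$ with $p_{g_j}\in[c_0,1]$.

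By Theorem 4, there are constants $0<c_*\le1\le C_*$, independent of $\tau$, such that for all $M\ge L(\log n)^2$,
$$\Big(1+\frac{C_*M}{d_j}\Big)^{-1/2}\le\ell_j:=\frac{\|s_j\|}{\|x_j\|}\le\Big(1+\frac{c_*M}{d_j}\Big)^{-1/2}.\tag{A.16}$$
We may assume $M\ge d^{2/3}\ge L(\log n)^2$ in both parts. We also use $\|AV^+\|\le\|W\|\le C\sqrt d$.

(a) Suppose that all labels are recovered, so that $\hat c_1,\hat c_2$ are the community means. Let $o$ be the exceptional node. For $j\ne o$ we have $\|x_j\|\ge d/(C_\tau\sqrt n)$. Hence $\|\hat c_a^w\|\le C_\tau/\sqrt d=o(M/d)$.

Since $M\le\tau d$ and $1-(1+x)^{-1/2}\ge x/4$ on $[0,1]$, (A.16) gives
$$\|\hat c_1\|\le1-\Big(\frac{c_*}{4\tau}-o(1)\Big)\frac Md,\qquad\|\hat c_2\|\ge\langle\hat c_2,\mu_2\rangle\ge1-(C_*+o(1))\frac Md .$$
For small $\tau$, it follows that $\|\hat c_2\|^2-\|\hat c_1\|^2\ge M/d$. On the other hand, if $M^3\ge64d^2d_{\min}/c_*$, then
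$$\langle x_o^*,\hat c_2-\hat c_1\rangle\le2\ell_o+o(M/d)\le2\sqrt{\frac{d_{\min}}{c_*M}}+o(M/d)<\frac M{2d}.$$
So $x_o^*$ is strictly closer to $\hat c_1$ than to $\hat c_2$. This contradicts $\hat g_o=2$.

(b) Put $\bar\ell=\sqrt{d/((1+C_*)M)}$ and $C_2=\sqrt{(1+C_*)/c_*}$. Since $M\ge d$, (A.16) gives $\ell_j\ge\bar\ell$ when $t_j=1$, and $\ell_j\le C_2\bar\ell\sqrt{t_j}$ for all $j$. Choose $\tau$ and $\alpha\le1/20$ such that $C_2(\sqrt\tau+4\alpha)\le1/40$.

Suppose that fewer than $\alpha n$ nodes are misclassified. Nodes with $t_j=1$ then form at least a third of cluster 2 and at most a fraction $4\alpha$ of cluster 1. Since $\mu_1$ and $\mu_2$ have positive entries bounded away from zero, $\langle s_j,\mu_2\rangle\ge0$ for all $j$. Hence $\|\hat c_2^s\|\ge\bar\ell/4$ and $\|\hat c_1^s\|\le\bar\ell/40$.

Every node with $t_j=\tau$ has $\ell_j\le\bar\ell/40$, and so
$$\Big\|\frac{s_j}{\|x_j\|}-\hat c_2^s\Big\|^2-\Big\|\frac{s_j}{\|x_j\|}-\hat c_1^s\Big\|^2\ge\frac{\bar\ell^{\,2}}{25}.\tag{A.17}$$

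It remains to control the surplus coordinates. By Theorem 4, $\|x_j\|^2\ge dM/(C_\tau n)$. The matrix with rows $w_j^*=w_j/\|x_j\|$ therefore has squared norm at most $C_\tau n/M$. This gives
$$\|\hat c_a^w\|^2\le\frac{C_\tau}M=o(\bar\ell^{\,2}),\qquad\sum_j\langle w_j^*,\hat c_2^w-\hat c_1^w\rangle^2\le\frac{C_\tau n}{M^2}.$$
Thus $|\langle w_j^*,\hat c_2^w-\hat c_1^w\rangle|\le\bar\ell^{\,2}/100$ for all but $C_\tau n/d^2=o(n)$ nodes.

Together with (A.17), this shows that all but $o(n)$ of the nodes with $t_j=\tau$ are strictly closer to $\hat c_1$ than to $\hat c_2$. Since $n/4$ of these nodes lie in $\mathcal C_2$, more than $\alpha n$ nodes are misclassified. This is a contradiction. ∎
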